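\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Convergence and Nonlinear Voting:\\ When Do Opinions Settle on a Graph Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the voting model on graph limits when voters respond to differences of opinion through an odd Lipschitz function $D$. For $D$ nonnegative on $[0,\infty)$, we prove that opinions converge almost everywhere, for every graphon and every bounded initial condition, if and only if $D$ vanishes near zero or vanishes on no interval. In particular, every Lipschitz bounded confidence model has a non-convergent solution on some fixed connected graphon, although it converges on every finite graph. We also prove that if negative weights are allowed and $D'(0)$ exists and is nonzero, then all bounded solutions on all kernels converge in $L_2$ if and only if $D$ is linear. It follows that the Kuramoto model of identical oscillators need not converge on a graphon.
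\end{abstract}

\section{Introduction}\label{s1}

Suppose that the members of a large group keep adjusting their opinions in response to their neighbours, on a fixed network in which all influence is mutual. They may never agree, but must each of them eventually settle on an opinion? We study this question for Medvedev's nonlinear heat equation \cite{Med},
\begin{align}\label{PDE}
\frac{\partial u(x,t)}{\partial t}=\int_0^1 W(x,y)\,D\big(u(y,t)-u(x,t)\big)\,dy,\qquad u(x,0)=g(x).
\end{align}
Here $u(x,t)$ is the opinion of voter $x\in[0,1]$, the symmetric function $W$ is a graph limit, and $D$ is odd and Lipschitz. The choice $D(s)=s$ is the voting model studied by Lee \cite{Lee}. A function which is positive on $(0,r)$ and zero on $[r,\infty)$ gives a bounded confidence model in the manner of Hegselmann and Krause \cite{HK}. The choice $D=\sin$ gives the Kuramoto model of identical oscillators.

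Our key result (Theorem~\ref{keytheorem}) concerns nonnegative weights and functions $D$ which are \emph{attractive}, that is, nonnegative on $[0,\infty)$. Almost every opinion converges, for every graphon and every bounded initial condition, if and only if $D$ vanishes on a neighbourhood of zero or vanishes on no interval. Bounded confidence models fail this test, and they fail it in a strong sense. The distribution of opinions always decreases in the convex order. We show that \emph{any} sequence of bounded profiles which decreases in this order is followed, to any prescribed accuracy, by a solution on some connected graphon, once an arbitrarily small set of auxiliary voters is added (Theorem~\ref{universal}).

Our second result (Theorem~\ref{signed}) allows negative weights, as in \cite{Lee}. Among functions $D$ with a nonzero derivative at zero, the linear ones are the only ones for which all bounded solutions on all kernels converge in $L_2$. As a consequence there is a nonnegative graphon on which the Kuramoto model has a non-convergent solution (Corollary~\ref{kuramoto}). On a finite graph this is ruled out by {\L}ojasiewicz's theorem on analytic gradient flows \cite{Loj}.

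Our starting point is \cite[Proposition 5.7]{Lee}, which asserts that bounded solutions of the linear model converge almost everywhere. The argument given there treats the opinion of a uniformly random voter $X$ as a martingale. It uses only the symmetry of the interaction, and so suggests the same conclusion for every odd $D$. However, this process need not be a martingale: if $W=1$ and $\int g=0$ then it equals $e^{-t}g(X)$. Our results show that the conclusion depends on $D$.

The closest earlier work is by Hendrickx and Olshevsky \cite{HO}. For finitely many voters, symmetric attractive interactions always lead to convergence \cite{HT}. For a continuum of voters, \cite{HO} proves that the \emph{distribution} of opinions converges. It also proves that almost every opinion converges under hypotheses which, for (\ref{PDE}), require $W$ to be constant or bounded away from zero, and it gives a non-convergent example whose weights are prescribed functions of time. The extent to which individual opinions converge in natural settings is left there as an open question. Theorem~\ref{keytheorem} settles it for attractive models of the form (\ref{PDE}), in which neither the network nor the rule depends on time.

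Other work on (\ref{PDE}) and its variants gives sufficient conditions for consensus \cite{BPS}, or compares sampled graphs with their limit over finite times \cite{NNSP,PGF}. The recent finite counterexamples for heterogeneous Hegselmann--Krause models \cite{ET,HOW} concern influence which is not mutual. Park and Pego \cite{PP} found non-convergent solutions of a different nonlocal gradient flow, and Section~\ref{s6} borrows an idea from their work.

The paper is organised as follows. Sections~\ref{s2} and~\ref{s3} introduce the finite and continuum models. Section~\ref{s4} states the key result and proves its convergence half, and Section~\ref{s5} constructs the non-convergent solutions. Section~\ref{s6} treats negative weights and the Kuramoto model. Section~\ref{s7} draws a consequence for large random simple graphs.

\subsection{Limitations and scope}

The Lipschitz assumption is that of \cite{Med}. It excludes the discontinuous cut-off in the original Hegselmann--Krause model. Our counterexamples use specially designed graph limits and initial conditions, with infinitely many classes of voters, and we do not claim that non-convergence is typical or stable.

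On graphons we classify only attractive functions $D$; among functions which change sign on $(0,\infty)$ we treat only the sine. On signed kernels we assume that $D'(0)$ exists and is nonzero. For linear $D$ on signed kernels we prove convergence in $L_2$ and make no claim about convergence almost everywhere.

\section{Finite voting model}\label{s2}

We begin with the rules by which voters respond to each other.

\begin{definition}
A \emph{coupling} is an odd Lipschitz function $D:\mathbb{R}\to\mathbb{R}$. Its Lipschitz constant is denoted by $L$. A coupling is \emph{attractive} if $D\ge0$ on $[0,\infty)$. It is a \emph{bounded confidence coupling} if, for some $r>0$, it is positive on $(0,r)$ and zero on $[r,\infty)$.
\end{definition}

On a graph with $n$ vertices and symmetric edge weights $\beta_{ij}$, the voting model is
\begin{align}\label{IVP}
\frac{du_i^{(n)}}{dt}=\frac1n\sum_{j=1}^n\beta_{ij}\,D\big(u_j^{(n)}-u_i^{(n)}\big).
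\end{align}
It will be convenient to let a vertex stand for a class of identical voters. A \emph{network} is a finite set of classes with \emph{masses} $m_i>0$ and \emph{conductances} $c_{ij}=c_{ji}\ge0$. Its opinions $y_i$ evolve by
\begin{align}\label{network}
m_i\,\dot y_i=\sum_j c_{ij}\,D(y_j-y_i).
\end{align}
A pair with $c_{ij}>0$ is an \emph{edge}, and the edge is \emph{idle} when $D(y_j-y_i)=0$.

We use the following standard facts freely. On bounded time intervals, solutions depend continuously on the initial opinions and on the coefficients $c_{ij}/m_i$. Multiplying all conductances by a constant rescales time. The mean opinion $\sum m_iy_i/\sum m_i$ is conserved. If $D$ is attractive then the largest opinion never increases and the smallest never decreases. Finally, by uniqueness, a solution is unchanged if we add edges which are idle along it.

Our first lemma gives paths which contract uniformly, whatever the coupling.

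\begin{Lemma}\label{path}
Let $m_0,\dots,m_n>0$ and put $\bar\jmath=\sum jm_j/\sum m_j$. For $1\le j\le n$, join classes $j-1$ and $j$ with conductance
$$c_j=\sum_{i<j}m_i(\bar\jmath-i).$$
Then every $c_j$ is positive. If $\dot\sigma=-D(\sigma)$ and $\bar y\in\mathbb{R}$, then $y_j=\bar y+(j-\bar\jmath)\sigma$ solves (\ref{network}).
\end{Lemma}

\begin{proof}
The numbers $m_i(\bar\jmath-i)$, $0\le i\le n$, sum to zero and change sign once, from positive to negative. Hence $c_j>0$. With $c_0=c_{n+1}=0$, the right side of (\ref{network}) for class $j$ is $(c_{j+1}-c_j)D(\sigma)=m_j(\bar\jmath-j)D(\sigma)=m_j\dot y_j$.
\end{proof}

\section{Voting on graph limits}\label{s3}

A \emph{kernel} is a symmetric Borel function $W:[0,1]^2\to[-1,1]$, and a \emph{graphon} is a nonnegative kernel; see \cite{Lov} for background. We write $\lambda$ for Lebesgue measure. Following Janson \cite{Jan}, a graphon is \emph{connected} if $\int_{S\times S^c}W>0$ whenever $0<\lambda(S)<1$.

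The right side of (\ref{PDE}) is $2L$-Lipschitz on the Banach space of bounded Borel functions. So for every bounded $g$ there is a unique solution for all $t\ge0$ (compare \cite[Theorem 3.2]{Med}), and $t\mapsto u(x,t)$ is continuously differentiable for every $x$. We write $\boldsymbol u(t)=u(\cdot,t)$. From now on we ignore null sets, and $\|\cdot\|_\infty$ is the essential supremum. A solution is \emph{bounded} if $\sup_t\|\boldsymbol u(t)\|_\infty<\infty$.

A network is a special case of (\ref{PDE}). Represent its classes by disjoint sets $C_i\subseteq[0,1]$ of measure $m_i$, and let $W=c_{ij}/(m_im_j)$ on $C_i\times C_j$ and $W=0$ elsewhere. This is possible whenever the total mass and these values of $W$ are at most $1$.

Suppose that $\boldsymbol u$ and $\boldsymbol u'$ solve (\ref{PDE}) with kernels $W$ and $W'$ and the same initial condition, and that $|u|\le R$. Gronwall's inequality gives
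\begin{align}\label{compare}
\|\boldsymbol u(t)-\boldsymbol u'(t)\|_\infty\le 2LR\,t\,e^{2Lt}\,\|W-W'\|_\infty .
\end{align}

\begin{definition}
Let $v$ and $w$ be bounded functions on a set $\Omega\subseteq[0,1]$. We write $w\preceq v$ if $\int_\Omega\psi(w)\le\int_\Omega\psi(v)$ for every convex $\psi:\mathbb{R}\to\mathbb{R}$. This is the \emph{convex order}.
\end{definition}

The next lemma is essentially \cite[Lemma 2.3]{HO}. Put $\Psi(s)=sD(s)$, which is nonnegative when $D$ is attractive.

\begin{Lemma}\label{dissipation}
Let $D$ be attractive and let $W$ be a graphon. Then $\boldsymbol u(t)\preceq\boldsymbol u(s)$ for $s\le t$, and $\|\boldsymbol u(t)\|_\infty\le\|g\|_\infty$. Moreover,
\begin{align}\label{energy}
\int_0^\infty\!\!\int_{[0,1]^2}W(x,y)\,\Psi\big(u(y,t)-u(x,t)\big)\,dx\,dy\,dt\le\|g\|_2^2 .
\end{align}
\end{Lemma}

\begin{proof}
Let $\psi$ be convex and continuously differentiable. Since $W$ is symmetric and $D$ is odd,
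$$\frac{d}{dt}\int_0^1\psi(u)=-\frac12\int_{[0,1]^2}W(x,y)\,D\big(u(y)-u(x)\big)\big(\psi'(u(y))-\psi'(u(x))\big)\,dx\,dy\le0 .$$
The first claim follows by approximation. For the second take $\psi(s)=\max\{|s|-\|g\|_\infty,0\}^2$, and for the third take $\psi(s)=s^2$.
\end{proof}

\section{Guaranteeing convergence}\label{s4}

We now state our key result. Intervals are understood to have positive length.

\begin{Theorem}\label{keytheorem}
For an attractive coupling $D$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every graphon $W$ and every bounded $g$, the limit $\lim_{t\to\infty}u(x,t)$ exists for almost every $x$.
\item[(ii)] For every connected graphon $W$ and every bounded $g$, the solution $\boldsymbol u(t)$ converges weakly in $L_2$ as $t\to\infty$.
\item[(iii)] Either $D$ vanishes on a neighbourhood of $0$, or $D$ vanishes on no interval.
\end{enumerate}
\end{Theorem}

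Dominated convergence shows that (i) implies (ii). The main work, done in Section~\ref{s5}, is to show that (ii) implies (iii). Here we prove the remaining implication. Like the decomposition in \cite[Section 5]{Lee}, the argument reduces to sets on which the mean opinion is conserved.

\begin{proof}[Proof that (iii) implies (i)]
Suppose first that $D=0$ on $[-r,r]$. Then $|D|\le\Psi/r$, so (\ref{energy}) gives $\int_0^1\int_0^\infty|\partial_tu|\,dt\,dx\le\|g\|_2^2/r$. Almost every opinion has finite total variation and therefore converges.

Now suppose that $D$ vanishes on no interval. Write $x\sim y$ if the difference $w(t)=u(y,t)-u(x,t)$ converges as $t\to\infty$. This is a Borel equivalence relation. For almost every pair with $W(x,y)>0$, the function $w$ is bounded and Lipschitz, and $\int_0^\infty\Psi(w)\,dt<\infty$ by (\ref{energy}). Since $\Psi(w)$ is nonnegative and uniformly continuous, it tends to $0$. The limit points of $w$ thus form a connected set of zeros of $D$, which must be a single point. So $x\sim y$ for almost every pair with $W(x,y)>0$.

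A voter $x$ with $\int W(x,y)\,dy=0$ never moves. By Fubini's theorem, almost every other voter lies in an equivalence class of positive measure. Let $C$ be such a class. Then $W=0$ almost everywhere on $C\times C^c$, so $\int_Cu(y,t)\,dy$ is constant. For $x\in C$ it follows that
$$\lambda(C)\,u(x,t)=\int_Cg(y)\,dy+\int_C\big(u(x,t)-u(y,t)\big)\,dy .$$
For almost every $x\in C$ the right side converges, by dominated convergence.
\end{proof}

\begin{Remark}
If $D>0$ on $(0,\infty)$ then the limit $u^*$ satisfies $u^*(x)=u^*(y)$ for almost every pair with $W(x,y)>0$. On a connected graphon each set $\{u^*\le c\}$ then has measure $0$ or $1$, so $u^*=\int g$ almost everywhere. Consensus in this sense does not require the twin-graphon hypothesis of \cite[Theorem 6.8]{Lee}.
\end{Remark}

\begin{Example}
Convergence is guaranteed for $D(s)=se^{-s^2}$ and for $D(s)=\mathrm{sgn}(s)\sin^2s$. For $0\le r<1$ consider
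$$D(s)=\mathrm{sgn}(s)\max\big\{(|s|-r)(1-|s|),\,0\big\}.$$
Convergence is guaranteed for every $r>0$, but not for $r=0$.\hfill$\diamond$
\end{Example}

\section{Preventing convergence}\label{s5}

Lemma~\ref{dissipation} says that successive profiles of a solution decrease in the convex order. The following theorem is an approximate converse. For a bounded confidence coupling it applies with every $\ell>0$.

\begin{Theorem}\label{universal}
Let $D$ be an attractive coupling which vanishes on no neighbourhood of $0$, but vanishes on an interval of length greater than $2\ell>0$. Let $0<\delta<1$ and $\Omega=[0,1-\delta]$. Let $v_0\succeq v_1\succeq\cdots$ be functions on $\Omega$ with $\|v_0\|_\infty<\ell$, and let $\varepsilon_0,\varepsilon_1,\dots$ be positive. Then there are a connected graphon $W$, a bounded initial condition $g$ and times $0=T_0<T_1<\cdots$ tending to infinity such that
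$$|u(x,T_k)-v_k(x)|<\varepsilon_k\qquad\text{for all $k$ and almost every $x\in\Omega$.}$$
\end{Theorem}

\begin{Example}\label{camps}
Let $0<c<\ell$, and let $v$ equal $c$ on one half of $\Omega$ and $-c$ on the other. The functions $v_k=(-1)^kv$ all have the same distribution, so the theorem applies to them. With $\varepsilon_k=c/3$ we obtain two camps which exchange opinions infinitely often. This solution does not converge weakly, which completes the proof of Theorem~\ref{keytheorem}.\hfill$\diamond$
\end{Example}

In our construction there are no edges inside $\Omega$. Its voters communicate through small auxiliary networks, which we call relays. A relay links two classes for a while, and then moves its link to an opinion from which it can no longer influence them. All relays are present from time zero, but each is much slower than its predecessors, so in effect they act one at a time.

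\subsection{Relays}

We first fix some constants which depend only on $D$ and $\ell$. The set $P=\{s>0:D(s)>0\}$ is open and $\inf P=0$. Choose $z>h>\ell$ with $D=0$ on $[z-h,z+h]$, and choose $q\in P$ with $\ell+3q<h$. Put $I=(-\ell,\ell)$. Then
\begin{align}\label{idle}
D(y-s)=0\qquad\text{whenever } |s|\le\ell\text{ and }\big||y|-z\big|\le3q .
\end{align}

Let $(z_1,z_2)$ be the component of $P$ containing $q$, which is bounded because $D(z)=0$. The solution of $\dot\sigma=-D(\sigma)$ with $\sigma(0)=q$ decreases from $z_2$ at time $-\infty$ to $z_1$ at time $+\infty$. Choose an integer $N$ with $N(z_2-z_1)>2z+q$ and define
$$y_j^*(\tau)=-z+Nz_2+(j-N)\sigma(\tau)\qquad(0\le j\le2N,\ \tau\in\mathbb{R}).$$
By Lemma~\ref{path} this is a solution on a path of $2N+1$ equal masses. Its left end $y_0^*$ increases from $-z$ to a limit greater than $z+q$.

Put $R=z+2Nz_2$ and $\Gamma=\max_{[0,2R]}D$. All initial opinions below will lie in $[-R,R]$, and hence so will all opinions at all times. Finally choose $K_1,K_2>0$ with
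\begin{align}\label{K}
K_1D(q)>N\Gamma,\qquad K_2D(q)>K_1\Gamma .
\end{align}

\begin{definition}
A \emph{relay} is a network consisting of a \emph{link} $X$ of mass $\mu$, a \emph{timer} $Y_0,\dots,Y_{2N}$ whose classes have mass $m$, and an \emph{anchor} $H$ of mass $M$, where
\begin{align}\label{mass}
\mu\le m,\qquad 2R(2N+2)m<qM .
\end{align}
For some $\Lambda>0$, the timer is a path with $\Lambda$ times the conductances of Lemma~\ref{path}, the edge $XY_0$ has conductance $\Lambda K_1\mu$, and the edge $XH$ has conductance $\Lambda K_2\mu$. We denote the opinions by $x$, $y_j$ and $y_H$, and the mean opinion of the relay by $\bar y$. The relay is \emph{parked} if
$$|x-y_H|<q\qquad\text{and}\qquad|\bar y-z|<q .$$
\end{definition}

Because the anchor is heavy, (\ref{mass}) gives
\begin{align}\label{anchor}
|y_H-\bar y|\le 2R(2N+2)m/M<q .
\end{align}
A parked relay therefore has $|x-z|<3q$. By (\ref{idle}), any edge from its link to a class with opinion in $I$ is idle.

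\begin{Lemma}\label{parking}
A parked relay with no edges to other classes remains parked.
\end{Lemma}

\begin{proof}
The mean $\bar y$ is conserved. If $x-y_H=q$ then by (\ref{K})
$$\frac{d}{dt}(x-y_H)=\Lambda\Big(K_1D(y_0-x)-K_2\Big(1+\frac{\mu}{M}\Big)D(q)\Big)<0 .$$
Similarly the derivative is positive if $x-y_H=-q$. So $|x-y_H|$ never reaches $q$.
\end{proof}

Let $A$ and $B$ be classes with masses $m_A,m_B$ and opinions $a>b$ in $I$. The \emph{transfer} of an amount $\varphi>0$ from $A$ to $B$ replaces these opinions by
$$a'=a-\varphi/m_A,\qquad b'=b+\varphi/m_B .$$
It is \emph{admissible} if $[a'-b',\,a-b]$ is contained in $2P=\{2s:s\in P\}$. The next lemma shows that a relay can perform such a transfer and then park itself.

\begin{Lemma}\label{relay}
Consider an admissible transfer from $A$ to $B$, and let $\varepsilon>0$. There are a relay of total mass less than $\varepsilon$, initial opinions for it in $[-R,R]$, edges $XA$ and $XB$, and a time $t_1$ with the following properties. In the network formed by $A$, $B$ and the relay, the opinions of $A$ and $B$ stay in $I$ during $[0,t_1]$. At time $t_1$ they differ from $a'$ and $b'$ by less than $\varepsilon$, and the relay is parked.
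\end{Lemma}

\begin{proof}
Fix $m$ and $M$ as in (\ref{mass}) with $M+(2N+2)m<\varepsilon$. We will take $\mu$ small and then $\Lambda$ large.

Join $B,X,A$ in a path with the conductances of Lemma~\ref{path}, and start $X$ at $(a+b)/2$. On this path alone, both gaps equal the solution of $\dot\rho=-D(\rho)$ with $\rho(0)=(a-b)/2$. By admissibility $\rho$ reaches $(a'-b')/2$ at a finite time $t_0$, which does not depend on $\mu$. Since the mean is conserved, the three opinions at time $t_0$ tend to $b'$, $(a'+b')/2$ and $a'$ as $\mu\to0$.

Choose $\tau_0$ with $y_0^*(\tau_0)<-z+q$. Start $Y_j$ at $y_j^*(\tau_0-\Lambda t_0)$ and start $H$ at $z$. If the edges $XY_0$ and $XH$ are deleted, then during $[0,t_0]$ we have $x\in[b,a]$, $-z<y_0<-z+q$ and $y_H=z$. Both edges are idle by (\ref{idle}), so this is also the solution with the edges present. In particular the state at time $t_0$ does not depend on $\Lambda$.

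After $t_0$ we use the time variable $\tau=\tau_0+\Lambda(t-t_0)$. As $\Lambda\to\infty$ with $\mu$ fixed, the coefficients coming from $XA$ and $XB$ tend to zero. As $\mu\to0$, so do the coefficients $K_1\mu/m$ and $K_2\mu/M$ with which $X$ acts on $Y_0$ and $H$. Taking the limits in this order, the solution converges uniformly on bounded intervals of $\tau$. In the limit $A$, $B$ and $H$ rest at $a'$, $b'$ and $z$, the timer follows $y_j^*(\tau)$, and
$$\frac{dx}{d\tau}=K_1D\big(y_0^*(\tau)-x\big)+K_2D(z-x),\qquad x(\tau_0)=\frac{a'+b'}2 .$$

We claim that this limiting solution has $x(\tau_1)=z$ for some $\tau_1>\tau_0$. Otherwise $x<z$ forever, and the second term above is nonnegative. Whenever $y_0^*-x=q$, (\ref{K}) then gives
$$\frac{d}{d\tau}(y_0^*-x)\le N\Gamma-K_1D(q)<0 .$$
Since $y_0^*(\tau_0)<-\ell<x(\tau_0)$, we have $x>y_0^*-q$ for all $\tau\ge\tau_0$. But $y_0^*-q$ eventually exceeds $z$, a contradiction.

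Put $t_1=t_0+(\tau_1-\tau_0)/\Lambda$. For small $\mu$ and then large $\Lambda$, both $x(t_1)$ and $y_H(t_1)$ are as close to $z$ as we wish. The bound in (\ref{anchor}) does not depend on $\mu$ or $\Lambda$, so the relay is parked at time $t_1$. The opinions of $A$ and $B$ lie in $[b,a]$ up to time $t_0$, and are as close as we wish to $a'$ and $b'$ during $[t_0,t_1]$.
\end{proof}

\subsection{Combining relays}

We will build the graphon by adding one relay at a time.

\begin{definition}
A \emph{stage} consists of a network, initial opinions in $[-R,R]$ and a time $T\ge0$. The network is represented by a graphon $W$, and its classes cover a set $U\supseteq\Omega$ with $\lambda(U)<1$. We require the following.
\begin{enumerate}
\item[(a)] The classes are divided into relays and \emph{free} classes, and the free classes cover $\Omega$.
\item[(b)] Every edge either belongs to a relay or joins a link to a free class.
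\item[(c)] The free opinions lie in $I$ during $[0,T]$, and all relays are parked at time $T$.
\end{enumerate}
The \emph{profile} of the stage is the restriction of $\boldsymbol u(T)$ to the free classes. A stage $(U',W')$ \emph{extends} $(U,W)$ \emph{at cost} $\eta$ if $U\subseteq U'$, the two stages have the same initial opinions, weights and free voters on $U$, and
$$\lambda(U'\setminus U)\le\eta,\qquad W'\le\eta\ \text{ outside }U^2 .$$
\end{definition}

The costs of successive extensions add. We may subdivide a free class without changing $W$ or the solution, and we may add an isolated free class with any opinion in $I$. By Lemma~\ref{parking} we may also increase $T$ without changing the profile.

\begin{Lemma}\label{onetransfer}
Consider a stage and a transfer between two of its free classes which is admissible for its profile. For every $\eta>0$ there is an extension at cost $\eta$, with the same free classes, whose profile is uniformly within $\eta$ of the result of the transfer.
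\end{Lemma}

\begin{proof}
Apply Lemma~\ref{relay} with $\varepsilon<\min\{\eta,1-\lambda(U)\}$. Place the new relay outside $U$ and multiply all new conductances, including those of $XA$ and $XB$, by $\theta>0$. For small $\theta$ the new values of the graphon are at most $\min\{\eta,1\}$.

As $\theta\to0$, the solution on $[0,T]$ converges uniformly to the old solution with the new relay at rest. So for small $\theta$ the free opinions lie in $I$ during $[0,T]$, and the old relays are parked at time $T$.

From time $T$ onwards, delete the edges between old links and free classes. The old relays stay parked by Lemma~\ref{parking}, and the free classes other than $A$ and $B$ do not move. In the time variable $\theta(t-T)$, the classes $A$, $B$ and the new relay form the network of Lemma~\ref{relay}, and their starting opinions tend to those of that lemma as $\theta\to0$. Its conclusions are open conditions. Hence for small $\theta$ they hold on $[T,T']$, where $T'=T+t_1/\theta$.

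In particular all free opinions lie in $I$ during $[T,T']$. The deleted edges are therefore idle, and we have described the true solution. This gives the required stage, with time $T'$.
\end{proof}

For $S\subseteq\Omega$ of positive measure, let $E_Sf$ be the function obtained from $f$ by replacing its values on $S$ by their mean. Since $D$ may have zeros arbitrarily close to $0$, a direct transfer between two classes need not be admissible. We get around this by routing transfers through new free classes.

\begin{Lemma}\label{averaging}
Consider a stage whose profile on $\Omega$ is $f$. For every $S\subseteq\Omega$ of positive measure and every $\eta>0$, there is an extension at cost $\eta$ whose profile on $\Omega$ is uniformly within $\eta$ of $E_Sf$.
\end{Lemma}

\begin{proof}
First note that every $s>0$ is a sum of at least two elements of $2P$. Indeed, choose an interval $(p,p')\subseteq2P\cap(0,s)$ and a point $r\in2P$ with $r<p'-p$. Then $s-nr\in(p,p')$ for some integer $n\ge1$.

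We now make a finite list of admissible transfers. Let $c$ be the mean of $f$ on $S$. After subdividing, $S$ is a union of free classes, and those on which $f\ne c$ are matched in pairs with weighted mean $c$. Take one such pair $A,B$, with opinions $a>b$, and suppose that $a-b>\eta/2$. For $\eta/2\le s\le a-b$, let $a(s)>b(s)$ be the two opinions with weighted mean $c$ and difference $s$. By the first paragraph there is a chain
$$b(s)<r_1<\dots<r_n<a(s)$$
whose consecutive differences all lie in $2P$. The same points $r_i$ work for all nearby $s$. By compactness, $[\eta/2,a-b]$ splits into finitely many closed intervals, each served by one chain. For each point of each chain, add an isolated free class with that opinion. Choose their masses so that the total, over all pairs, is less than both $\eta/2$ and $1-\lambda(U)$.

Within one of these closed intervals, transfer an amount $\varphi$ from $A$ to the class at $r_n$, from there to the class at $r_{n-1}$, and so on down to $B$. This round restores the chain and reduces $s$ by $\varphi(1/m_A+1/m_B)$. All gaps which occur are within $O(\varphi)$ of a fixed compact subset of $2P$, so the transfers are admissible when $\varphi$ is small. Choose $\varphi$ so that a whole number of rounds crosses the interval. Doing this for every interval and every pair brings all opinions on $S$ within $\eta/2$ of $c$.

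Each transfer in the list adds a fixed vector to the free opinions, and admissibility is an open condition. So if we apply Lemma~\ref{onetransfer} to the transfers in turn with a sufficiently small tolerance, each remains admissible, and the errors and costs each add up to less than $\eta/2$.
\end{proof}

\subsection{Averaging and the convex order}

We now normalise the measure on $\Omega$ to have total mass $1$, and write $\bar v$ for the mean of $v$. For $0\le\alpha\le1$ let $G_v(\alpha)$ be the largest integral of $v-\bar v$ over a set of measure $\alpha$. We use two classical facts \cite[Section 3.A]{SS}. First, $w\preceq v$ if and only if $\bar w=\bar v$ and $G_w\le G_v$. Second, if $w\preceq v$ then there are random variables $Z$ and $Z'$, distributed as $w$ and $v$, with $\mathbb{E}[Z'\mid Z]=Z$.

Repeated averaging can almost exchange two opinions, as in a counter-current heat exchanger. This principle is due in the present form to Cherny and Grigoriev \cite{CG}; see also \cite{Kom} and the example in \cite{HO}. We include a proof of the version which we need.

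\begin{Lemma}\label{exchange}
If $w\preceq f$ are simple functions on $\Omega$, then $w$ is a uniform limit of functions of the form $E_{S_n}\cdots E_{S_1}f$.
\end{Lemma}

\begin{proof}
Write $f\to w$ if the conclusion holds. This relation is transitive because each $E_S$ is a contraction for $\|\cdot\|_\infty$.

Suppose that $f$ is constant on each of two disjoint sets $A$ and $B$ of equal measure, and that $f'$ is obtained by swapping the two values. We claim that $f\to f'$. After an affine change the values are $1$ on $A$ and $0$ on $B$. Split the sets into equal parts $A_1,\dots,A_n$ and $B_1,\dots,B_n$, and apply the operators $E_{A_i\cup B_j}$ in the lexicographic order of $(i,j)$. The value $p_{ij}$ produced at step $(i,j)$ satisfies
$$p_{ij}=\tfrac12(p_{i,j-1}+p_{i-1,j}),\qquad p_{i0}=1,\qquad p_{0j}=0 .$$
So $p_{ij}$ is the probability that a fair coin shows $j$ heads before it shows $i$ tails. The final value on $A_i$ is $p_{in}$. For each $\varepsilon>0$ this tends to $0$ uniformly in $i\le(1-\varepsilon)n$, by the law of large numbers. The final mean therefore tends to $0$ on $A$ and to $1$ on $B$. Applying $E_A$ and $E_B$ proves the claim.

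Next let $f'$ be any function with the same distribution as $f$. For a value $c$, the sets $\{f=c\ne f'\}$ and $\{f'=c\ne f\}$ have equal measure, so finitely many swaps make $\{f=c\}$ equal to $\{f'=c\}$. Treating the values in turn shows that $f\to f'$.

Finally, subdivide the level sets of $w$ according to the joint distribution given by the second fact above. This yields a function $f'$, distributed as $f$, whose mean on each level set of $w$ is the value of $w$ there. Then $f\to f'\to w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}]
Lemmas~\ref{averaging} and~\ref{exchange}, with the contraction property of $E_S$, give the following statement.
\begin{quote}
$(*)$ If a stage has profile $f$ on $\Omega$ and $w\preceq f$ is simple, then it has extensions of arbitrarily small cost whose profiles on $\Omega$ are arbitrarily close to $w$ in $\|\cdot\|_\infty$.
\end{quote}

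Errors cannot always be undone, so we first give the targets some slack. The $v_k$ have a common mean $\bar v$. Choose positive numbers $\eta_k$ with
$$3\eta_k\le\varepsilon_k,\qquad\eta_{k+1}\le\eta_k/3,\qquad\|v_0\|_\infty+2\eta_0<\ell .$$
Let $s_k$ equal $1$ on a half of $\Omega$ on which $v_k$ is largest, and $-1$ on the other half. With $\omega(\alpha)=\min\{\alpha,1-\alpha\}$ we have $G_{v_k+\eta_ks_k}=G_{v_k}+\eta_k\omega$, because the same sets are optimal for $v_k$ and $s_k$. Choose a simple function $w_k$ of mean $\bar v$ with $\|w_k-v_k-\eta_ks_k\|_\infty\le\eta_k/10$. Note also that $|G_f-G_{f'}|\le\|f-f'\|_\infty\,\omega$ whenever $f$ and $f'$ have the same mean.

We construct stages with sets $U_k$, graphons $W_k$, times $T_k$ and profiles $f_k$ on $\Omega$, such that
\begin{align}\label{induct}
\|f_k-b_k-w_k\|_\infty\le\eta_k/2,\qquad\text{where }b_k=\bar f_k-\bar v .
\end{align}
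Stage $0$ has $U_0=\Omega$, no edges, initial opinions $w_0$ and $T_0=0$. Given stage $k$, (\ref{induct}) implies
$$G_{f_k}\ge G_{v_k}+\tfrac{4}{10}\eta_k\,\omega\ge G_{v_{k+1}}+\tfrac{11}{10}\eta_{k+1}\,\omega\ge G_{w_{k+1}} .$$
So $w_{k+1}+b_k\preceq f_k$. By $(*)$ there is an extension with $T_{k+1}\ge T_k+1$ and $\|f_{k+1}-b_k-w_{k+1}\|_\infty\le\eta_{k+1}/4$, at a cost $\gamma_k$ satisfying
\begin{align}\label{cost}
\gamma_k\le\delta\,2^{-k-2},\qquad 2LR\,T_k\,e^{2LT_k}\gamma_k\le\eta_k .
\end{align}
Then $|b_{k+1}-b_k|\le\eta_{k+1}/4$, and (\ref{induct}) holds for $k+1$. The numbers $b_k$ have a limit $b$, and $|b-b_k|\le\eta_k/8$.

Let $W=\lim W_k$. The unused set $O=[0,1]\setminus\bigcup_kU_k$ has measure at least $\delta/2$. Let $g$ agree with the initial opinions of the stages, and put $g=z$ on $O$. We have $\|W-W_k\|_\infty\le\sup_{j\ge k}\gamma_j$. By (\ref{compare}) and (\ref{cost}), the solution $\boldsymbol u$ for $W$ and $g$ is within $\eta_k$ of the solution of stage $k$ on $U_k\times[0,T_k]$. Hence on $\Omega$
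\begin{align}\label{final}
|u(x,T_k)-b-v_k(x)|\le\big(1+\tfrac12+\tfrac18+\tfrac{11}{10}\big)\eta_k<\varepsilon_k .
\end{align}

Letting $k\to\infty$ also shows that every free voter has an opinion in $[-\ell,\ell]$ at all times. Now join $O$ to all free voters with weight $1$. These edges are always idle by (\ref{idle}), so the solution does not change. The graphon is now connected, since each relay is connected and is joined to a free class. Finally replace $g$ by $g-b$. This replaces $u$ by $u-b$, and (\ref{final}) completes the proof.
\end{proof}

\section{Voting with negative weights}\label{s6}

We now allow any kernel, and the coupling need not be attractive. With negative weights, influences can be switched off by cancellation, so zeros of $D$ are no longer needed. What matters instead is the second difference
$$\Delta(a,x)=D(a+x)+D(a-x)-2D(a),$$
which vanishes identically when $D$ is linear and always satisfies $|\Delta(a,x)|\le2L|x|$. As in the examples of Park and Pego \cite{PP}, we will let smaller and smaller groups linger near an unstable equilibrium and leave it one after another. The following lemma provides the equation for these groups.

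\begin{Lemma}\label{bistable}
Let $D$ be a nonlinear coupling with $D'(0)>0$. There are real numbers $\alpha,\beta$, positive numbers $\kappa$, $c$ and $\xi_-<\xi_+$, and a compact interval $J$, such that the functions
$$f_e(x,a)=\alpha D(x)+\beta D(2x)+e\kappa\big(D(a-x)-D(a+x)\big),\qquad e=\pm1,$$
have the following properties.
\begin{enumerate}
\item[(a)] $f_e(x,a)\le-cx$ for all $a$ and all $0\le x\le\xi_-$.
\item[(b)] $f_e(\xi_+,a)>0$ for all $a$.
\end{enumerate}
Moreover, $\Delta$ has no zero on $J\times[\xi_-,\xi_+]$.
\end{Lemma}

\begin{proof}
Let $(0,p)$ be the largest interval of this form on which $D>0$. Suppose that $D(2x)=2D(x)$ throughout $(0,p)$. Then $D(x)=\lim_n2^nD(2^{-n}x)=D'(0)x$ on $(0,2p)$, which forces $p=\infty$ and makes $D$ linear. So there is a point $x_1\in(0,p)$ with $D(2x_1)\ne2D(x_1)$. Define
$$\rho(x)=\pm\Big(\frac{D(2x)}{D(x)}-2\Big)\quad(0<x\le x_1),\qquad\rho(0)=0,$$
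with the sign chosen so that $\rho(x_1)>0$. This function is continuous, because $D'(0)\neq0$.

For $0<\gamma<\rho(x_1)$ let $\xi(\gamma)$ be the first point at which $\rho=\gamma$. The function $\xi(\gamma)$ is increasing, so we may fix a $\gamma$ at which it is continuous. Put $\xi=\xi(\gamma)$. Then $\Delta(\xi,\xi)=\pm\gamma D(\xi)\ne0$. Take $\xi_-$ slightly below $\xi$, take $\xi_+=\xi(\gamma')$ with $\gamma'$ slightly above $\gamma$, and let $J$ be a short interval around $\xi$. By continuity, $\Delta$ has no zero on $J\times[\xi_-,\xi_+]$.

The function $D(x)(\rho(x)-\gamma)$ has the form $\alpha D(x)+\beta D(2x)$. It is positive at $\xi_+$. On $[0,\xi_-]$ it is at most $-2cx$ for some $c>0$, since $D(x)/x$ and $\gamma-\rho(x)$ are bounded below there by positive constants. As $|D(a-x)-D(a+x)|\le2Lx$, properties (a) and (b) hold for small $\kappa$.
\end{proof}

\begin{Theorem}\label{signed}
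Let $D$ be a coupling such that $D'(0)$ exists and is nonzero. If $D$ is linear, then every bounded solution of (\ref{PDE}) on every kernel converges in $L_2$. If $D$ is not linear, then some kernel has a bounded solution which, on a set of measure $\frac14$, equals a function $a(t)$ with no limit as $t\to\infty$. In particular this solution does not converge weakly.
\end{Theorem}

\begin{proof}
If $D$ is linear then $\boldsymbol u(t)=e^{tQ}g$ for a bounded self-adjoint operator $Q$ on $L_2$. Let $\nu$ be the spectral measure of $g$, so that $\|\boldsymbol u(t)\|_2^2=\int e^{2ts}\,d\nu(s)$. Boundedness gives $\nu((0,\infty))=0$. The squared distance from $\boldsymbol u(t)$ to the projection of $g$ on $\ker Q$ is then $\int_{s<0}e^{2ts}\,d\nu(s)$, which tends to $0$.

Now let $D$ be nonlinear. Replacing $(D,W)$ by $(-D,-W)$ if necessary, we may assume that $D'(0)>0$ and apply Lemma~\ref{bistable}. Write $J=[a_0-b,a_0+2b]$. On $J\times[\xi_-,\xi_+]$ the function $\Delta$ has constant sign, and $d_1\le|\Delta|\le d_2$ for some positive $d_1,d_2$. For $k\ge1$ choose $e_k=\pm1$ so that $-e_k\Delta$ has the sign of $(-1)^{k+1}$ there. For a large number $B$ put $\theta_k=B^{-k}$ and $T_k=B^{2k}$, and put $T_0=0$. We first find masses $\mu_k$ and a non-convergent solution of
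\begin{align}\label{reduced}
\dot x_k=\theta_kf_{e_k}(x_k,a),\qquad\dot a=-4\kappa\sum_{k\ge1}e_k\theta_k\mu_k\,\Delta(a,x_k).
\end{align}
We then realise this system on a kernel.

Let $\mathcal K$ be the set of $1$-Lipschitz functions $a:[0,\infty)\to J$. It is convex, and compact under locally uniform convergence. Given $a\in\mathcal K$, let $x_k$ solve the first equation in (\ref{reduced}) with $x_k(T_k)=\xi_-$. By (a) and (b), the interval $[\xi_-,\xi_+]$ is invariant backwards in time. Using (a) and $f_e(0,a)=0$ forwards in time, we obtain
\begin{align}\label{phases}
\begin{aligned}
&\xi_-\le x_k(t)\le\xi_+&&\text{for }0\le t\le T_k,\\
&0\le x_k(t)\le\xi_-\exp\big(-c\theta_k(t-T_k)\big)&&\text{for }t\ge T_k .
\end{aligned}
\end{align}
Write $\Delta_k(t)=\Delta(a(t),x_k(t))$, and define $\mu_k$ by
$$4\kappa\theta_k\mu_k\int_0^{T_k}|\Delta_k(s)|\,ds=b .$$
Since $\theta_k^2T_k=1$,
\begin{align}\label{mu}
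\frac{b\,\theta_k}{4\kappa d_2}\le\mu_k\le\frac{b\,\theta_k}{4\kappa d_1}.
\end{align}
Now define
$$\Phi(a)(t)=a_0-4\kappa\sum_{k\ge1}e_k\theta_k\mu_k\int_0^t\Delta_k(s)\,ds .$$

We estimate the contribution of the $k$-th term. The times $s\le T_k$ contribute $(-1)^{k+1}bF_k(t)$, where
$$F_k(t)=\int_0^{\min\{t,T_k\}}|\Delta_k|\,\Big/\int_0^{T_k}|\Delta_k| .$$
Here $0\le F_k\le1$, $F_k(t)=1$ for $t\ge T_k$, and $F_k(t)\le d_2t/(d_1T_k)$. By (\ref{phases}) and $|\Delta_k|\le2Lx_k$, the times $s>T_k$ contribute at most $8\kappa L\xi_-\mu_k/c$ in absolute value. So for $T_{n-1}\le t\le T_n$,
\begin{align}\label{swing}
\Phi(a)(t)=a_0+r(t)+\begin{cases}bF_n(t)&\text{if $n$ is odd,}\\ b\big(1-F_n(t)\big)&\text{if $n$ is even,}\end{cases}
\end{align}
where
$$|r(t)|\le\frac{bd_2}{d_1}\sum_{j\ge1}B^{-2j}+\frac{8\kappa L\xi_-}{c}\sum_{k\ge1}\mu_k .$$
The derivative of $\Phi(a)$ is at most $8\kappa L\xi_+\sum\theta_k\mu_k$ in absolute value. By (\ref{mu}) we can fix $B$, independently of $a$, so that this bound is at most $1$, $|r|\le b/4$ and $\sum\mu_k\le\frac18$. Then $\Phi$ maps $\mathcal K$ into itself.

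Each $x_k$ and $\mu_k$ depends continuously on $a$, and the $k$-th term of $\Phi(a)(t)$ is $O(\theta_k^2t)$ uniformly in $a$. So $\Phi$ is continuous, and the Schauder--Tychonoff theorem gives a fixed point $a$. With its $x_k$ and $\mu_k$, it solves (\ref{reduced}). By (\ref{swing}) we have $a(T_n)\ge a_0+3b/4$ for odd $n$ and $a(T_n)\le a_0+b/4$ for even $n$, so $a$ has no limit.

It remains to construct the kernel. Partition $[0,1]$ into sets $A^+$ and $A^-$ of measure $\frac14$, sets $X_k^+$ and $X_k^-$ of measure $\mu_k$, and a remainder $O$ of measure $m\ge\frac14$. Put $A=A^+\cup A^-$ and $X_k=X_k^+\cup X_k^-$. Define a symmetric function by
$$W=\begin{cases}
4\kappa e_k\theta_k&\text{on }X_k\times A,\\
-\alpha\theta_k/m&\text{on }X_k\times O,\\
-\beta\theta_k/\mu_k&\text{on }X_k^+\times X_k^-,\\
-(8\kappa/m)\sum_je_j\theta_j\mu_j&\text{on }A\times O,
\end{cases}$$
and $W=0$ on all pairs not covered by these or their transposes. Let $u=\pm a$ on $A^\pm$, $u=\pm x_k$ on $X_k^\pm$ and $u=0$ on $O$.

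On $X_k^+$ the right side of (\ref{PDE}) is $\theta_kf_{e_k}(x_k,a)=\dot x_k$. On $A^+$ it is
$$4\kappa\sum_ke_k\theta_k\mu_k\big(D(x_k-a)+D(-x_k-a)+2D(a)\big)=\dot a .$$
The equations on $X_k^-$ and $A^-$ follow by symmetry, and on $O$ the terms cancel in pairs. So $u$ is a bounded solution. By (\ref{mu}), $|W|\le C$ for some $C$. The kernel $W/C$ and the solution $u(x,t/C)$ have the required properties.
\end{proof}

For the sine, negative weights can be removed by passing to the standard double cover of a signed graph.

\begin{Corollary}\label{kuramoto}
Let $D=\sin$. There are a graphon and a bounded solution of (\ref{PDE}) such that the phase $\exp(iu(x,t))$ has no limit, for all $x$ in a set of positive measure.
\end{Corollary}

\begin{proof}
Take $W$ and $u$ from Theorem~\ref{signed}. Identify $[0,1]\times\{0,1\}$, with its uniform probability measure, with $[0,1]$. Define
$$W'\big((x,j),(y,k)\big)=\max\big\{(-1)^{j+k}W(x,y),\,0\big\},\qquad u'\big((x,j),t\big)=u(x,t/2)+j\pi .$$
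Since $\sin(s\pm\pi)=-\sin s$, the function $u'$ solves (\ref{PDE}) on the graphon $W'$. The continuous function $a(t)$ crosses a fixed interval infinitely often, so $\exp(ia(t))$ has no limit.
\end{proof}

\section{Extension: random simple graphs}\label{s7}

For an attractive coupling, every opinion in (\ref{IVP}) converges on every finite simple graph. This follows from \cite{HT}, since $D(s)=\phi(s)s$ with $\phi$ bounded, even and nonnegative. We conclude by showing that Theorem~\ref{universal} is nevertheless visible on large finite graphs.

Given a graphon $W$, let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Given these points, join each pair $i\ne j$ independently with probability $W(X_i,X_j)$. The result is the \emph{$W$-random graph} $\mathbb{G}(n,W)$. We run (\ref{IVP}) on it with $u_i^{(n)}(0)=g(X_i)$. We say that a voter \emph{changes sides $k$ times} if there are $k+1$ successive times at which their opinion is alternately above $1$ and below $-1$.

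\begin{Theorem}\label{random}
Let $D$ be a bounded confidence coupling and let $0<\delta<1$. There are a connected graphon $W$ and a bounded function $g$ with the following property. For every $k$, with probability tending to $1$ as $n\to\infty$, at least $(1-\delta)n$ voters of $\mathbb{G}(n,W)$ change sides $k$ times.
\end{Theorem}

\begin{proof}
Take $W$, $g$ and $u$ from Example~\ref{camps}, with $c=3$ and with $\delta/2$ in place of $\delta$. For almost every $x\in\Omega$ the values $u(x,T_j)$ are alternately above $2$ and below $-2$.

We use a standard approximation argument (compare \cite{MedW}). Let $C=2L\|g\|_\infty$. Given $X_i$, the terms $\beta_{ij}D(u(X_j,t)-u(X_i,t))$ with $j\ne i$ are independent, are bounded by $C$, and have mean $\partial_tu(X_i,t)$. Hence
$$\mathbb{E}\,\Big|\frac1n\sum_j\beta_{ij}D\big(u(X_j,t)-u(X_i,t)\big)-\partial_tu(X_i,t)\Big|\le\frac{2C}{\sqrt n},$$
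and Gronwall's inequality gives
$$\frac1n\sum_i\mathbb{E}\,\big|u_i^{(n)}(t)-u(X_i,t)\big|\le\frac{2Ct\,e^{2Lt}}{\sqrt n}.$$
By Markov's inequality, with probability tending to $1$, at most $\delta n/4$ voters have an error of $1$ or more at any of the times $T_0,\dots,T_k$. By the law of large numbers, with probability tending to $1$, at most $3\delta n/4$ of the $X_i$ lie outside $\Omega$. All remaining voters change sides $k$ times.
\end{proof}

\end{document}
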